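\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[algo2e,vlined,ruled,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hO}{\widehat{\Omega}}
\newcommand{\hPsi}{\widehat{\Psi}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\alg}{\mathsf{ALG}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Simple Analysis of\\ Adversarial Linear Contextual Bandits via Rounding and Rescaling}
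\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of van Erven, Mayo, Olkhovskaya and Wei on linear contextual bandits with adversarial losses and i.i.d.\ action sets. The theorem states that regret $\tO(\min\{d^2\sqrt T,\sqrt{d^3T\log K}\})$ is attainable in $\poly(d,T)$ time with a linear optimization oracle and no context simulator, where $d$ is the dimension, $T$ the horizon and $K$ the number of actions. Our proof gives the stronger bound $\tO(d^{3/2}\sqrt T)$ for every $K$. It rests on two observations. Rounding the oracle queries to a lattice replaces multiclass learning theory by Hoeffding's inequality. Shrinking a convex body towards one of its points replaces the theory of self-concordant barriers by a change of variables. Given an upper bound $L$ on the loss of the best policy, the same argument also yields regret $\tO(d^{3/2}\sqrt L+d^3)$ without a simulator.
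\end{abstract}

\section{Introduction}

In round $t=1,\dots,T$ of a linear contextual bandit problem, a learner is shown a set $\A_t\subset\R^d$, picks $a_t\in\A_t$, and sees a loss with mean $\ip{a_t,\theta_t}$. We study the case in which the sets are drawn independently from an unknown distribution $\D$ and the vectors $\theta_t$ are arbitrary. The learner is compared with the best fixed rule for choosing an action from a set.

\citet{neu20} treated known context distributions, and \citet{dai23} obtained near-optimal regret when free samples from $\D$ are available. Without such a simulator, \citet{liu23} obtained regret $\tO(d\sqrt T)$ inefficiently, and $\tO(d^2\sqrt T)$ in time polynomial in the number $K$ of actions. In combinatorial problems $K$ is exponential in $d$. \citet{source} removed $K$ from the running time by reducing the problem to a misspecified linear bandit, in the spirit of the reduction of \citet{hanna23} for stochastic losses. Table~\ref{tab} summarizes these results.

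\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Regret bounds up to factors polylogarithmic in $d$ and $T$. Computation counts arithmetic operations and oracle calls. The bounds involving $L$ are tuned to an upper bound $L$ on the loss of the best policy.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Regret & Computation & Simulator\\ \hline
\citet{dai23} & $\min\{d\sqrt T,\sqrt{dT\log K}\}$ & $\poly(d,K,T)$ & yes\\ \hline
\citet{liu23} & $d\sqrt T$ & $K\cdot T^{\Omega(d)}$ & no\\ \hline
\citet{liu23} & $d^2\sqrt T$ & $\poly(d,K,T)$ & no\\ \hline
\citet{source} & $\min\{d^2\sqrt T,\sqrt{d^3T\log K}\}$ & $\poly(d,T)$ & no\\ \hline
Theorem~\ref{thm:main} & $d^{3/2}\sqrt T$ & $\poly(d,T)$ & no\\ \hline
Theorem~\ref{thm:small} & $d^{3/2}\sqrt L+d^3$ & $\poly(d,T)$ & no\\ \hline
Theorem~\ref{thm:small} & $d\sqrt L+d^2$ & $\poly(d,T)$ & yes\\ \hline
\end{tabular}
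\end{table}

The proof of \citet{source} has two halves, and each imports a substantial theory. The reduction uses Rademacher complexity and the Natarajan dimension of linear classifiers. The robust linear bandit algorithm uses the self-concordance of the entropic barrier \citep{bubeck15}, a lemma of \citet{zimmert22} on barriers, and the analysis of truncated exponential weights by \citet{ito20}. We know of no other route to the theorem. Its recent extension to linear MDPs \citep{liu26} also goes through the entropic barrier.

We keep their two-part plan and modify the algorithms slightly, so that none of these tools is needed.
\begin{itemize}
\item \emph{Rounding.} We turn a point into a mixture of policies by a perceptron iteration whose oracle queries are rounded to half-integers. Only $(dT)^{O(d)}$ policies can then be played, so a union bound controls all of them. The number of actions never appears.
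\item \emph{Rescaling.} A convex body shrunk towards one of its points stays inside itself. This single observation bounds the three quantities specific to our use of exponential weights: the cost of the comparator, the cost of discounting, and the effect of biased feedback.
\end{itemize}
The proof of the main regret bound uses two outside results: Hoeffding's inequality and the exponential tail of log-concave distributions. The running time rests, as before, on log-concave sampling. Appendix~\ref{app:compare} compares the proofs and records the origin of each idea.

Finally, replacing Hoeffding's inequality by Bernstein's gives a small-loss bound without a simulator. For a learner who knows an upper bound on the optimal loss, this answers the second open question of \citet{source}.

\section{Problem Description and Main Results}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_S=\sqrt{v^\top Sv}$, and $\B(r)$ for the closed ball of radius $r$ about the origin. A convex body is a compact convex set with nonempty interior. The symbol $\E_t$ denotes expectation given everything before round $t$, and $\tO$ hides factors polylogarithmic in $d$ and $T$ only.

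\subsection{Linear Contextual Bandits}

The model is that of \citet{source}. Vectors $\theta_1,\dots,\theta_T\in\B(\sqrt d)$ are fixed in advance. The sets $\A_t\subseteq\B(1)$ are i.i.d.\ with law $\D$ and may be infinite. Every action $a$ has mean loss $\ip{a,\theta_t}\in[0,1]$, and playing $a_t$ reveals a loss $\ell_t\in[0,1]$ with conditional mean $\ip{a_t,\theta_t}$. A policy is a measurable map with $\pi(\A)\in\conv(\A)$, and
\[
\Reg_T(\pi)=\E\sum_{t=1}^T\ip{a_t-\pi(\A_t),\theta_t}.
\]

\begin{assumption}[Linear optimization oracle]\label{ass}
For every observed set $\A$ and every $\phi\neq0$, the learner can query a point $\pi_\phi(\A)\in\argmin_{a\in\A}\ip{a,\phi}$. The answer is a fixed measurable function of $(\A,\phi)$.
\end{assumption}

\subsection{Misspecified Linear Bandits}

In a linear bandit the learner picks $y_t$ from a fixed compact convex set $\X\subset\R^d$ and sees $c_t\in[0,1]$. Let $\mu_t(y)$ be the mean of $c_t$ given the past and the choice $y_t=y$. The feedback is \emph{$\epsilon$-misspecified} if $|\mu_t(y)-\ip{y,\theta_t}|\le\epsilon$ for all $t$ and all $y\in\X$.

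\begin{definition}[\citealp{source}]\label{def}
An algorithm is \emph{$\alpha$-misspecification-robust} if, when it is told $T$ and $\epsilon$ and receives $\epsilon$-misspecified feedback, it satisfies
\[
\E\sum_{t=1}^T\ip{y_t-u,\theta_t}\le\tO\big(d\sqrt T+\alpha\sqrt d\,\epsilon T\big)\qquad\text{for all }u\in\X.
\]
\end{definition}

\subsection{Results Overview}

\begin{theorem}\label{thm:main}
The following hold under Assumption~\ref{ass}, with no simulator and no knowledge of $\D$.
\begin{enumerate}
\item[(i)] Every $\alpha$-misspecification-robust algorithm yields a contextual algorithm with $\max_\pi\Reg_T(\pi)\le\tO(d\sqrt T+\alpha d\sqrt T)$.
\item[(ii)] There is an algorithm with $\max_\pi\Reg_T(\pi)\le\tO(d^{3/2}\sqrt T)$ that uses $\poly(d,T)$ arithmetic operations and oracle calls.
\end{enumerate}
\end{theorem}

Part (i) is Theorem~1 (restated as Corollary~1) of \citet{source} with the factor $\sqrt{\log K}$ removed. Part (ii) implies their bound $\tO(\min\{d^2\sqrt T,\sqrt{d^3T\log K}\})$, since the regret is zero when $K=1$.

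\section{Reduction to Linear Bandits}\label{sec:red}

We first describe how to play a block $I$ of $n\le T$ rounds, given $N$ sets $\A_1,\dots,\A_N$ drawn from $\D$ before the block starts. The true and empirical mean actions of a policy are
\[
\Psi(\pi)=\E_{\A\sim\D}[\pi(\A)],\qquad \hPsi(\pi)=\frac1N\sum_{i=1}^N\pi(\A_i).
\]
The expected loss of $\pi$ in round $t$ is $\ip{\Psi(\pi),\theta_t}$. The problem is therefore a linear bandit over the unknown set $\Omega$ of all $\Psi(\pi)$.

\subsection{Approximating $\Omega$ on a Lattice}

We replace $\Omega$ by the closure $\hO$ of the Minkowski average $\frac1N\sum_i\conv(\A_i)$. This set contains every $\hPsi(\pi)$, and $\hPsi(\pi_\phi)$ minimizes $\ip{\cdot,\phi}$ over it. Put
\[
M=17dN^2,\qquad G=\big((\mathbb Z+\tfrac12)\cap[-3M,3M]\big)^d,\qquad \epsilon=2\sqrt{\frac{d\log(6MT)}N}.
\]
The learner will play only policies $\pi_\phi$ with $\phi\in G$. Note that $0\notin G$.

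\begin{lemma}[Union bound]\label{lem:union}
With probability at least $1-1/T$, we have $|\ip{\Psi(\pi_\phi)-\hPsi(\pi_\phi),\theta_t}|\le\epsilon/2$ for all $\phi\in G$ and $t\le T$.
\end{lemma}
\begin{proof}
There are $T(6M)^d$ pairs $(\phi,t)$. By Hoeffding's inequality, each fails with probability at most $2e^{-N\epsilon^2/2}=2(6MT)^{-2d}$.
\end{proof}

\subsection{Connecting Points to Policies}

Algorithm~\ref{alg:red} runs a linear bandit algorithm on a set $\X$, which may be either $\hO$ or $\hO+\B(1/M)$. The second choice is convenient for sampling because it contains a ball. Algorithm~\ref{alg:dec} turns each requested point into a mixture of lattice policies.

\begin{algorithm2e}[h]
\caption{Contextual bandits on one block}\label{alg:red}
\textbf{Input}: sets $\A_1,\dots,\A_N$ and a linear bandit algorithm $\alg$ on $\X$.\\
\For{$t\in I$}{
Ask $\alg$ for $y_t$, and compute $\phi_1,\dots,\phi_M$ from $y_t$ by Algorithm~\ref{alg:dec}.\\
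Draw $j$ uniformly from $\{1,\dots,M\}$, play $a_t=\pi_{\phi_j}(\A_t)$, and pass $c_t=\ell_t$ to $\alg$.
}
\end{algorithm2e}

\begin{algorithm2e}[h]
\caption{Rounded decomposition of a point $y$}\label{alg:dec}
$s_0=0$.\\
\For{$j=1,\dots,M$}{
$\phi_j=\lfloor s_{j-1}\rfloor+(\frac12,\dots,\frac12)$, with the floor taken coordinatewise.\\
$s_j=s_{j-1}+\hPsi(\pi_{\phi_j})-y$.
}
\end{algorithm2e}

\begin{lemma}[Decomposition]\label{lem:dec}
For every $y\in\hO+\B(1/M)$, the vectors $\phi_1,\dots,\phi_M$ lie in $G$ and
\[
\Big\|\frac1M\sum_{j=1}^M\hPsi(\pi_{\phi_j})-y\Big\|\le\frac1N.
\]
\end{lemma}

The proof is in Appendix~\ref{app:dec}. Rounding a query can change the oracle's answer completely. The new answer is still nearly optimal for the unrounded query, and the iteration needs nothing more.

\subsection{Bounding the Error of the Approximation}

Condition on the sample. Since $\A_t$ is a fresh draw, the feedback to a request $y$ has mean $\mu_t(y)=\frac1M\sum_j\ip{\Psi(\pi_{\phi_j}),\theta_t}$. On the event of Lemma~\ref{lem:union}, Lemma~\ref{lem:dec} gives
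\begin{equation}\label{eq:mis}
|\mu_t(y)-\ip{y,\theta_t}|\le\epsilon/2+\sqrt d/N\le\epsilon\qquad\text{for all }y\in\X,\ t\in I.
\end{equation}
The comparator needs no concentration argument. For a fixed policy $\pi$ we have $\E\hPsi(\pi)=\Psi(\pi)$, so the regret on the block is exactly
\begin{equation}\label{eq:block}
\Reg_I(\pi)=\E\sum_{t\in I}\big(\mu_t(y_t)-\ip{\hPsi(\pi),\theta_t}\big).
\end{equation}
Each summand is at most $1$, so the samples excluded by Lemma~\ref{lem:union} contribute at most $n/T\le1$. For the other samples, use \eqref{eq:mis} and apply Definition~\ref{def} with horizon $n$ and $u=\hPsi(\pi)$. For an $\alpha$-misspecification-robust $\alg$ this gives
\begin{equation}\label{eq:blockbound}
\Reg_I(\pi)\le1+\epsilon n+\tO\big(d\sqrt n+\alpha\sqrt d\,\epsilon n\big).
\end{equation}

\subsection{Robust Linear Bandits}

Let $\X\subset\R^d$ be a convex body. For $w\in\R^d$, let $q_w$ be the density on $\X$ proportional to $e^{-\ip{w,y}}$. Algorithm~\ref{alg:cew} is continuous exponential weights with a discount on the past, which is the bonus of \citet{source} written in another form. It samples from $q_w$ without truncation. When the sample falls far from the mean, the loss is dropped, and we count this as a little more misspecification.

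\begin{algorithm2e}[h]
\caption{Discounted continuous exponential weights}\label{alg:cew}
\textbf{Parameters}: step size $\eta>0$, discounts $\kappa_t$, and $R=2\sqrt d\,(1+2\log T)$. Set $w_1=0$.\\
\For{$t=1,2,\dots$}{
Let $x_t$ and $\Sigma_t$ be the mean and covariance of $q_{w_t}$. Play $y_t\sim q_{w_t}$ and observe $c_t$.\\
$\hth_t=\Sigma_t^{-1}(y_t-x_t)\,c_tJ_t$, where $J_t=\mathbb I\{\|y_t-x_t\|_{\Sigma_t^{-1}}\le R\}$.\\
$w_{t+1}=(1-\eta\kappa_t)w_t+\eta\hth_t$.
}
\end{algorithm2e}

The analysis uses the potential $F_u(w)=\log\E_{y\sim q_0}\,e^{\ip{w,u-y}}$ and one geometric lemma.

\begin{lemma}[Rescaling]\label{lem:scale}
Let $u\in\X$, $w\in\R^d$ and $\lambda\in(0,1]$, and let $q_w$ have mean $x$ and covariance $\Sigma$. Then
\[
\textup{(a)}\ \ F_u(\lambda w)\le F_u(w)+d\log(1/\lambda),\qquad\qquad
\textup{(b)}\ \ \|u-x\|_{\Sigma^{-1}}\le\ip{w,u-x}+2d+1.
\]
\end{lemma}

Part (a) says that discounting is cheap. Part (b) says that it cancels the bias: misspecification costs $\epsilon\|u-x_t\|_{\Sigma_t^{-1}}$ per round, while the discount earns $\kappa_t\ip{w_t,u-x_t}$. Together they give the next lemma, where $\Delta_t=\big(\E_t(\mu_t(y_t)-\ip{y_t,\theta_t})^2\big)^{1/2}$.

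\begin{lemma}[Regret]\label{lem:reg}
Suppose that each $\ip{\cdot,\theta_t}$ varies by at most $3$ on $\X$ and that $\eta\le1/(8R)$. Let $\kappa_t\in[0,4]$ be chosen by the end of round $t$, with $\E_t\kappa_t\ge\Delta_t+2/T$. Then for all $n\le T$ and $u\in\X$,
\[
\E\sum_{t=1}^n\ip{y_t-u,\theta_t}\le\frac{d\log T}\eta+\E\sum_{t=1}^n\big(96\eta R^2c_t+5d\kappa_t\big)+3.
\]
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:scale} and~\ref{app:reg}.

\begin{theorem}\label{thm:robust}
Algorithm~\ref{alg:cew} with $\eta=\sqrt{d/T}/(8R)$ and $\kappa_t=\epsilon+2/T$ is $\sqrt d$-misspecification-robust.
\end{theorem}
\begin{proof}
We have $\Delta_t\le\epsilon$, and $\ip{y,\theta_t}\in[-\epsilon,1+\epsilon]$ on $\X$. If $T<d$ or $\epsilon>1$, any way of playing has regret at most $(1+2\epsilon)T\le d\sqrt T+3\epsilon T$. Otherwise Lemma~\ref{lem:reg} applies and gives $O(d\sqrt T\log^2(2T)+d\epsilon T)$.
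\end{proof}

\subsection{Combining the Pieces by Doubling}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Play round $1$ arbitrarily. For $N=1,2,4,\dots$, run Algorithm~\ref{alg:red} on rounds $N+1,\dots,\min\{2N,T\}$, with the first $N$ contexts as the sample. Then $n\le N$, so $\epsilon n=\tO(\sqrt{dN})$, and \eqref{eq:blockbound} is $\tO(d\sqrt N+\alpha d\sqrt N)$. Summing over $N$ proves (i).

For (ii), take $\X=\hO+\B(1/M)$ and apply Theorem~\ref{thm:robust}. Algorithm~\ref{alg:dec} makes $MN$ oracle calls per round. Appendix~\ref{app:impl} implements Algorithm~\ref{alg:cew} in polynomial time at a cost of $O(1)$ regret per block.
\end{proof}

\section{Small-Loss Bounds with and without a Simulator}\label{sec:small}

This section is not needed for Theorem~\ref{thm:main}. Let $L^\star=\min_\pi\sum_t\ip{\Psi(\pi),\theta_t}$. Policies with small loss are estimated more accurately than Lemma~\ref{lem:union} states. Lemma~\ref{lem:reg} lets us exploit this by making the discount depend on the observed loss.

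\begin{theorem}\label{thm:small}
Suppose that the learner knows a number $L\ge\max\{L^\star,1\}$. With $\poly(d,T)$ operations and oracle calls, it can guarantee $\max_\pi\Reg_T(\pi)\le\tO(d^{3/2}\sqrt L+d^3)$ without a simulator, and $\tO(d\sqrt L+d^2)$ with $dT$ calls to a simulator.
\end{theorem}

The proof is in Appendix~\ref{app:small}. The second bound corresponds to Theorem~5 of \citet{source}, which is stated there as $\tO(d\sqrt{L^\star})$. Their proof also tunes the step size to the comparator's loss, and its cap on the step size leads to the same additive $\tO(d^2)$.

\section{Conclusion and Open Questions}

Oracle-efficient $\sqrt T$ regret for this problem follows from a perceptron bound, a union bound and a change of variables. The resulting rate $\tO(d^{3/2}\sqrt T)$ is still a factor $\sqrt d$ above the optimum, and we do not know whether a polynomial-time algorithm can close this gap without a simulator. It would also be interesting to see whether rounded queries simplify the reduction for linear MDPs of \citet{liu26}.

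\appendix

\section{Comparison with van Erven et al.\ (2025)}\label{app:compare}

The set $\hO$, the decomposition into linear policies, the doubling schedule and the use of exponential weights with a bonus are taken from \citet{source}. The bonus goes back to \citet{lee20}, \citet{zimmert22} and \citet{liu24}. We prove their theorem for modified algorithms, and claim no improved bound for the original ones. The proofs differ as follows.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.17\textwidth}|p{0.48\textwidth}|p{0.24\textwidth}|}
\hline
Step & \citet{source} & This paper\\ \hline
Sampling error & Multiclass reformulation, Rademacher bound, Massart's lemma, Natarajan's lemma, Natarajan dimension of linear classifiers & Hoeffding's inequality\\ \hline
Large action sets & Discretization of the action sets & Not needed\\ \hline
Decomposition & Frank--Wolfe recursion & Perceptron recursion\\ \hline
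Bias and bonus & Equivalence with follow-the-regularized-leader, self-concordance of the entropic barrier, Lemma~14 of \citet{zimmert22} & Lemma~\ref{lem:scale}\\ \hline
Bounded estimates & Truncated density, second covariance matrix, ridge term, Lemma~4 of \citet{ito20} & An indicator in $\hth_t$\\ \hline
Exponential weights & Lemmas~5 and~6 of \citet{ito20} & Proved directly from Lemma~\ref{lem:scale}(a) and Fact~\ref{fact:tail}\\ \hline
\end{tabular}
\end{center}

Finite nets of linear policies were used by \citet{hanna23} and \citet{liu23}, in algorithms that work with the whole net. \citet[Appendix~A]{source} ask whether a net could be used in the analysis alone, and note that the discontinuity of $\phi\mapsto\hPsi(\pi_\phi)$ stands in the way. Rounding the queries avoids this obstacle, because the learner stays on the net without listing it. Without rounding, Algorithm~\ref{alg:dec} is herding \citep{welling09}, a form of Frank--Wolfe \citep{bach12}, and its analysis is the perceptron argument of \citet{novikoff}. Such methods are known to tolerate inexact oracles \citep{jaggi13}. \citet{liu26} control their policy class differently, by covering softmin policies, with running time polynomial in the number of actions. They also enlarge the feasible set by a small ball and use time-varying discounts.

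Shrinking a body towards the comparator is a standard device for exponential weights \citep{blum99}. The inequality $\ip{w,x-u}\le d$, which appears in the proof of Lemma~\ref{lem:scale}, is in \citet{kalai06}. For $w=0$, Lemma~\ref{lem:scale}(b) is the bound of \citet{kls} on the radius of an isotropic body, up to a factor of two. For general $w$ it was known with other constants, through the results of \citet{bubeck15} and \citet{zimmert22}. Our contribution there is the direct proof.

\section{Omitted Details in Section~\ref{sec:red}}

\subsection{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

Write $v_j=\hPsi(\pi_{\phi_j})$. Since $\|v_j-y\|\le3$, we have $\|s_{j-1}\|<3M$, and hence $\phi_j\in G$. Pick $\bar y\in\hO$ within $1/M$ of $y$. The point $v_j$ minimizes $\ip{\phi_j,\cdot}$ over $\hO\subseteq\B(1)$, and $\|s_{j-1}-\phi_j\|\le\sqrt d/2$. Therefore
\[
\ip{s_{j-1},v_j-y}=\ip{\phi_j,v_j-\bar y}+\ip{s_{j-1}-\phi_j,v_j-\bar y}+\ip{s_{j-1},\bar y-y}\le0+\sqrt d+3.
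\]
It follows that $\|s_j\|^2-\|s_{j-1}\|^2\le2(\sqrt d+3)+9\le17d$. The vector in the lemma is $s_M/M$, whose norm is thus at most $\sqrt{17d/M}=1/N$.\qed

\subsection{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

By convexity, $u+\lambda(\X-u)\subseteq\X$. So for every smooth $f\ge0$, a change of variables gives
\begin{equation}\label{eq:shrink}
\lambda^d\int_\X f\big(u+\lambda(y-u)\big)\,\mathrm dy\le\int_\X f(y)\,\mathrm dy.
\end{equation}
Taking $f(y)=e^{\ip{w,u-y}}$ proves (a).

For (b), take $f(y)=h(y)e^{\ip{w,u-y}}$ with $h\ge0$ smooth. Equality holds in \eqref{eq:shrink} at $\lambda=1$, so the left side has nonnegative derivative there. With $y\sim q_w$, this reads
\begin{equation}\label{eq:deriv}
\E\ip{\nabla h(y),u-y}\le\E\big[h(y)\,(d+\ip{w,u-y})\big].
\end{equation}
The choice $h=1$ gives $\ip{w,x-u}\le d$. This holds for every point $u$ of $\X$, in particular for $y$, so
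\[
d+\ip{w,u-y}\le2d+\ip{w,u-x}.
\]
Now fix $v$ with $\|v\|_\Sigma=1$. The variable $Z=\ip{v,y-x}$ has mean $0$ and variance $1$. Choose $h=(1+Z)^2$, so that $\E h=2$. Then \eqref{eq:deriv} gives
\[
2\ip{v,u-x}-2=\E\big[2(1+Z)(\ip{v,u-x}-Z)\big]\le2\big(2d+\ip{w,u-x}\big).
\]
Maximizing over $v$ proves (b).\qed

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

\begin{fact}[{\citealp[Section~5, Lemma~5.17]{lv07}}]\label{fact:tail}
Marginals of log-concave densities are log-concave. If $z\in\R^k$ has a log-concave density with mean zero and identity covariance, then $\Pr(\|z\|>s\sqrt k)\le e^{1-s}$ for all $s\ge0$.
\end{fact}

Let $Z$ be a centered log-concave real variable with variance $\sigma^2$. Integrating the tail gives $\E|Z|^m\le e\,m!\,\sigma^m$, and so
\begin{equation}\label{eq:mgf}
\log\E e^Z\le e\sum_{m\ge2}\sigma^m\le6\sigma^2\qquad\text{if }\sigma\le1/2.
\end{equation}

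\paragraph{The estimator}
We use only two properties of $\hth_t$. Both are stated with some slack, which Appendix~\ref{app:impl} will spend:
\begin{equation}\label{eq:est}
\|\hth_t\|_{\Sigma_t}\le2Rc_t,\qquad \|\E_t\hth_t-\theta_t\|_{\Sigma_t}\le\Delta_t+2/T.
\end{equation}
Let $z_t=\Sigma_t^{-1/2}(y_t-x_t)$. Then $\Sigma_t^{1/2}\hth_t=z_tc_tJ_t$, which gives the first property. Next, $\Sigma_t^{1/2}\theta_t=\E_t[z_t\ip{y_t,\theta_t}]$, and by Fact~\ref{fact:tail} the event $\|z_t\|>R/2$ has probability at most $T^{-2}$. For a unit vector $v$, Cauchy--Schwarz now gives the second property:
\[
\ip{v,\Sigma_t^{1/2}(\E_t\hth_t-\theta_t)}=\E_t\big[\ip{v,z_t}\big(\mu_t(y_t)J_t-\ip{y_t,\theta_t}\big)\big]\le\Delta_t+\sqrt{\E_t[1-J_t]}\le\Delta_t+1/T.
\]

\paragraph{One round}
Let $\lambda=1-\eta\kappa_t\in[\frac12,1]$, so that $\log(1/\lambda)\le2\eta\kappa_t$ and $(\eta/\lambda)\|\hth_t\|_{\Sigma_t}\le4\eta Rc_t\le\frac12$. By Lemma~\ref{lem:scale}(a) at the point $x_t$, and then \eqref{eq:mgf},
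\begin{align*}
F_{x_t}(w_{t+1})-F_{x_t}(w_t)&\le F_{x_t}(w_t+\eta\hth_t/\lambda)-F_{x_t}(w_t)+2d\eta\kappa_t\\
&=\log\E_{y\sim q_{w_t}}e^{(\eta/\lambda)\ip{\hth_t,x_t-y}}+2d\eta\kappa_t\ \le\ 96\eta^2R^2c_t+2d\eta\kappa_t.
\end{align*}
For any $p\in\X$ we have $F_p(w)=F_{x_t}(w)+\ip{w,p-x_t}$. By \eqref{eq:est} and Lemma~\ref{lem:scale}(b), the linear term changes in expectation by
\begin{align*}
\eta\,\E_t\ip{\hth_t-\kappa_tw_t,p-x_t}
&\le\eta\ip{\theta_t,p-x_t}+\eta\,\E_t[\kappa_t]\big(\|p-x_t\|_{\Sigma_t^{-1}}-\ip{w_t,p-x_t}\big)\\
&\le\eta\ip{\theta_t,p-x_t}+3d\eta\,\E_t\kappa_t.
\end{align*}
Add the two bounds and sum over $t$. All expectations are finite, since $w_t$ is bounded by induction on $t$. As $F_p(0)=0$ and $\E_ty_t=x_t$, we obtain
\begin{equation}\label{eq:sum}
\E\sum_{t=1}^n\ip{y_t-p,\theta_t}\le-\frac{\E F_p(w_{n+1})}\eta+\E\sum_{t=1}^n\big(96\eta R^2c_t+5d\kappa_t\big).
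\end{equation}

\paragraph{The comparator}
Take $p=u+(x_1-u)/T$, whose total loss exceeds that of $u$ by at most $3$. For every $w$, Lemma~\ref{lem:scale}(a) and Jensen's inequality give
\[
F_p(w)+d\log T\ge F_u(w/T)+\ip{w/T,x_1-u}=F_{x_1}(w/T)\ge0.
\]
Substituting this into \eqref{eq:sum} proves the lemma.\qed

\medskip
The proof also covers a set $\X$ with empty interior, by working in its affine hull. The losses then become affine functions, and their constant terms cancel because $\E_tz_t=0$.

\subsection{Running Time}\label{app:impl}

We use the same primitive as \citet{source}. It combines the reduction from membership to linear optimization \citep{gls} with log-concave sampling \citep{lv06,lv07}.

\begin{fact}\label{fact:sample}
Suppose that a convex body $\X\subseteq\B(2)$ has a linear optimization oracle and contains a known ball of radius $r$. Then $q_w$ can be sampled to total variation error $\delta$ with $\poly(d,1/r,1/\delta,\log(2+\|w\|))$ operations and oracle calls.
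\end{fact}

The body $\X=\hO+\B(1/M)$ has the oracle $\phi\mapsto\hPsi(\pi_\phi)-\phi/(M\|\phi\|)$, and it contains the ball of radius $r=1/M$ about any $\hPsi(\pi_\phi)$. In the trivial cases of Theorem~\ref{thm:robust} we play arbitrarily, so assume $\eta\le1/(8R)$ and $\kappa_t\in[0,4]$.

\paragraph{Estimating the moments}
In the definitions of $\hth_t$ and $J_t$, replace $x_t$ and $\Sigma_t$ by the empirical mean and covariance of $m$ fresh draws from $q_{w_t}$. Let $\bar z$ and $S$ be these estimates in the coordinates $z=\Sigma_t^{-1/2}(y-x_t)$. The estimator becomes
\[
\Sigma_t^{1/2}\hth_t=S^{-1}(z_t-\bar z)\,c_tJ_t,\qquad J_t=\mathbb I\{\|z_t-\bar z\|_{S^{-1}}\le R\}.
\]
Put $\zeta=1/(10RT)$. Fact~\ref{fact:tail} gives $\E\|z\|^4=O(d^2)$. By Chebyshev's inequality, $m=O(d^2T^2/\zeta^2)$ draws therefore ensure $\|\bar z\|\le\zeta$ and $\|S^{-1}-I\|\le\zeta$, except with probability $T^{-2}$. In that case $\|z_t\|\le R/2$ implies $J_t=1$, while $J_t=1$ implies $\|z_t\|\le1.2R$ and
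\[
\|S^{-1}(z_t-\bar z)-z_t\|\le2\zeta R=1/(5T).
\]
The proof of \eqref{eq:est} applies to $z_tc_tJ_t$ with this new indicator, and the last error fits in the slack. So \eqref{eq:est} still holds.

\paragraph{The size of $w_t$}
By Lemma~\ref{lem:scale}(b), the ellipsoid $\{u:\|u-x_t\|_{\Sigma_t^{-1}}\le2d+1+4\|w_t\|\}$ contains $\X$, and hence a ball of radius $r$. Thus $\|\Sigma_t^{-1/2}\|\le(2d+1+4\|w_t\|)/r$. By \eqref{eq:est} we also have $\|w_{t+1}\|\le\|w_t\|+\|\Sigma_t^{-1/2}\|/4$. It follows that $\log(2+\|w_t\|)=O(T\log(2+d/r))$, whatever the feedback.

\paragraph{Failures}
Lemma~\ref{lem:reg} holds for an ideal process that samples exactly and reverts to the exact moments whenever the estimates are inaccurate. The actual algorithm uses Fact~\ref{fact:sample} with $\delta=T^{-2}/(m+1)$. It switches to arbitrary play if the empirical covariance is singular or the bound on $\|w_t\|$ fails, so it always runs in polynomial time. The two processes can be coupled to agree except with probability $2/T$. Their regrets therefore differ by $O(1)$.

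\section{Omitted Details in Section~\ref{sec:small}}\label{app:small}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Consider one block. By Bernstein's inequality, an average of $N$ i.i.d.\ variables in $[0,1]$ with mean $\mu$ lies within $\epsilon\sqrt\mu+\epsilon^2/3$ of $\mu$, except with probability $2e^{-N\epsilon^2/2}$. Take the union bound of Lemma~\ref{lem:union}, average over $\phi_1,\dots,\phi_M$ using the concavity of the square root, and add the error $\sqrt d/N\le\epsilon^2/4$ from Lemma~\ref{lem:dec}. With probability at least $1-1/T$, we obtain
\[
|\mu_t(y)-\ip{y,\theta_t}|\le\epsilon\sqrt{\mu_t(y)}+\tfrac34\epsilon^2\qquad\text{for all }y\in\X,\ t\in I.
\]
On this event, for any $\gamma\in(0,1]$,
\[
\Delta_t\le\epsilon\sqrt{\E_t\ell_t}+\tfrac34\epsilon^2\le\gamma\,\E_t\ell_t+\epsilon^2/\gamma.
\]
If $\epsilon^2\le\gamma$, run Algorithm~\ref{alg:cew} on $\X=\hO+\B(1/M)$ with $\eta\le1/(8R)$ and $\kappa_t=\gamma\ell_t+\epsilon^2/\gamma+2/T$. The hypotheses of Lemma~\ref{lem:reg} hold, and $\E_t[\mu_t(y_t)-\ip{y_t,\theta_t}]\le\Delta_t\le\E_t\kappa_t$. Hence \eqref{eq:block} gives
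\[
\Reg_I(\pi)\le\frac{d\log T}\eta+\frac{6dn\epsilon^2}\gamma+(96\eta R^2+6d\gamma)\,\E\sum_{t\in I}\ell_t+O(d).
\]
If $\epsilon^2>\gamma$, the second term exceeds $n$, so arbitrary play satisfies the same bound.

Let $V$ be the sum of $n\epsilon^2$ over all blocks. Without a simulator we use the doubling schedule, and $V=\tO(d)$. With a simulator we use one block with $N=dT$, and $V=\tO(1)$. Choose
\[
\eta=\min\Big\{\frac1{384R^2},\frac1{\sqrt L}\Big\},\qquad\gamma=\min\Big\{\frac1{24d},\sqrt{\frac VL}\Big\},
\]
so that $96\eta R^2+6d\gamma\le\frac12$. The best policy $\pi^\star$ satisfies $\E\sum_t\ell_t=L^\star+\Reg_T(\pi^\star)$. Summing over the blocks and rearranging gives
\[
\Reg_T(\pi^\star)\le\tO\Big(\frac d\eta+\frac{dV}\gamma+(\eta+\gamma)dL\Big)=\tO\Big(d\sqrt{(1+V)L}+d^2(1+V)\Big).
\]
This proves both regret bounds, and Appendix~\ref{app:impl} gives the running time.
\end{proof}

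\end{document}
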